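\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{Remark}{\textbf{Remark}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}
\newcommand{\Imag}{\operatorname{Im}}

\title{\LARGE \bf
Simultaneous target interception with a finite field of view: a sharp sensing threshold for anonymous pursuers without a common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the simultaneous interception of a stationary target by planar constant-speed pursuers with bounded lateral acceleration. The pursuers have memory and measure one another exactly, but only inside a forward-looking field of view. Nothing is assumed about the connectivity of the resulting switching graph. Instead, each pursuer has a time window that opens at its straight-line arrival time, and the union of the windows must be an interval. For anonymous deterministic pursuers with arbitrary launch times and no common clock, we characterise the fields of view for which one guidance law serves every such team. For a camera of half-angle $\alpha\leqslant\pi/2$ and a minimum turning radius $\rho$, such a law exists if and only if the range exceeds $\rho(\sqrt{8+\sin^2\alpha}-\sin\alpha)$. Its delay after the last window has a bound independent of the number of pursuers. Strictly below the threshold, distinct serial numbers from $\{1,\dots,N\}$ restore interception, and the optimal delay has order $\log N$. With a common clock, every forward-looking field of view suffices.
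\end{abstract}

\section{Introduction}
\label{sec:intro}
A group of pursuers can reach a target at one instant only if the early ones wait for the late ones. Distributed guidance laws arrange this by consensus over a graph, and their guarantees require that graph to be sufficiently connected. When the pursuers observe each other with onboard cameras, however, the graph depends on where they fly. A connectivity hypothesis is then a hypothesis about the closed-loop trajectories, and vehicles that can neither stop nor turn sharply may be unable to maintain it. This raises a basic question: what must a pursuer be able to see for simultaneous interception to be possible at all?

Many laws are available when the graph is given. In \cite{jeon}, the gain of proportional navigation is adjusted using the times-to-go of the team. The authors in \cite{zadka} combine geometrical rules with max-consensus. A max-consensus law that respects a curvature bound is proposed in \cite{xiao} for a fixed connected undirected graph. In \cite{rando}, robots with a common clock agree on an arrival time before the mission and meet it by steering alone. Switching directed graphs are treated in \cite{zhao}, and jointly connected graphs with delays in \cite{ai}.

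The closest work is that of Singh, Rao and Tripathy \cite{singh}. They identify a finite field of view as a cause of switching and give a max-consensus law made of straight lines and circles. Their conditions for switching graphs require a leader to be globally reachable, except during outages that are short compared with the estimated times of interception. They do not determine when a given sensor produces such a graph, and they leave bounded lateral acceleration for future work.

Limited visibility has been studied extensively for robots that can stop and turn on the spot. The algorithm of \cite{ando} preserves every initial edge. Pelc and Yadav \cite{pelc} characterise when different starting times allow anonymous agents to gather. Their comparison of time-shifted copies of one trajectory also underlies our impossibility result. We further borrow the use of label bits to break symmetry, and the counting argument for logarithmic lower bounds, from deterministic rendezvous \cite{dessmark,czyzowicz}. Signalling through motion appears in \cite{dieudonne}, and coordination by the presence or absence of a signal in \cite{cornejo}. These models have no turning radius, so the threshold found here does not arise in them.

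We answer the question above for exact, forward-looking sensors. In place of connectivity, we ask that certain time windows of the pursuers overlap in a chain (Definition~\ref{def:linked}), which can be checked before launch. For such teams we obtain the following results.
\begin{enumerate}
\item[i.] \textit{An exact criterion:} Without identities or a common clock, a deterministic law that serves all teams exists if and only if the fields of view satisfy one geometric condition (Theorems~\ref{th:anon} and~\ref{th:lower}). The law uses no radio, compass or knowledge of the team size. It respects the acceleration bounds, and its delay bound does not depend on the team size.
\item[ii.] \textit{A closed-form threshold:} For a camera of range $r$ and half-angle $\alpha$, and a turning radius $\rho$, the condition is
\begin{equation}
\label{eq:threshold}
r>r^*(\rho,\alpha):=\rho\left(\sqrt{8+\sin^2\bar\alpha}-\sin\bar\alpha\right),
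\end{equation}
where $\bar\alpha=\min(\alpha,\pi/2)$. Thus a range of $2\rho$ is never enough, while $2\sqrt2\rho$ is enough for an arbitrarily narrow camera. If $r<r^*$ and the pursuers carry distinct serial numbers up to $N$, the optimal delay is $\Theta(\log N)$ (Theorem~\ref{th:camera}).
\item[iii.] \textit{Connectivity at one instant:} With a common clock there is no threshold. In particular, pursuers that start together and have sensors of bounded range need only a graph that is weakly connected at launch (Corollary~\ref{cor:initial}).
\end{enumerate}
These are feasibility results. Pursuers are points, none is lost in flight, and the constants are large.

Sec.~\ref{sec:prelim} and Sec.~\ref{sec:problem} fix the notation and the problem, and Sec.~\ref{sec:law} constructs the guidance law. Sec.~\ref{sec:clock} and Sec.~\ref{sec:noclock} analyse it with and without a common clock. Examples and conclusions follow in Sec.~\ref{sec:examples} and Sec.~\ref{sec:conclusion}.

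\section{Preliminaries}
\label{sec:prelim}
A digraph is \textit{weakly connected} if it is connected when edge directions are ignored. A node is \textit{globally reachable} if every other node has a directed path to it.

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. A \textit{pose} is a position $p$ together with a heading $\gamma$. In the \textit{body frame} of this pose, a point $p'$ has coordinate $e^{-\iota\gamma}(p'-p)$. For $r>0$ and $0<\alpha\leqslant\pi$, put
\[
\Sigma(r,\alpha)=\{z:\ 0<|z|<r,\ |\arg z|<\alpha\}.
\]

A path parametrised by arc length is \textit{flyable} for the turning radius $\rho$ if its heading is $(1/\rho)$-Lipschitz. Let $K_\rho(\ell)$ be the compact set of endpoints of flyable paths of length exactly $\ell$ that leave $0$ with heading $0$. If $c$ is such a path, then $u\mapsto-c(\ell-u)$ is flyable and ends at $0$ with heading $0$, and this correspondence is reversible. So the possible positions of the start of a path of length $\ell$, in the body frame of its end, form the set $-K_\rho(\ell)$.

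We use one external result, due to Cockayne and Hall \cite{cockayne} (see also \cite[Sec.~2.3]{bae}). \textit{Every boundary point of $K_\rho(\ell)$ is the endpoint of a path of length $\ell$ consisting either of an arc of radius $\rho$ followed by a segment, or of two oppositely turning arcs of radius $\rho$.} Either piece may have length zero.

\section{Problem statement}
\label{sec:problem}
The target is at the origin. The designer knows speed bounds $0<V_{\min}\leqslant V_{\max}$ and a finite list of \textit{classes}. A class is a pair $(\rho,S)$ of a minimum turning radius and a field of view $S\subset\mathbb C$.
\begin{assump}
\label{as:forward}
Every field of view is \textit{forward-looking}: it is open and contains some sector $\Sigma(r,\alpha)$, however small.
\end{assump}
This assumption is in force throughout. A team consists of any finite number $n$ of pursuers. Pursuer $i$ has a class $(\rho_i,S_i)$ from the list and a constant speed $V_i\in[V_{\min},V_{\max}]$. It is launched at time $t_i$, at distance $R_i>0$ from the target and with any heading. It then obeys
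\begin{equation}
\label{eq:kin}
\dot p_i=V_ie^{\iota\gamma_i},\qquad \dot\gamma_i=a_i/V_i,\qquad |a_i|\leqslant V_i^2/\rho_i .
\end{equation}
Its flight ends at its \textit{impact time}, the first time at which $p_i=0$.

\textit{Sensing topology:} Pursuer $i$ \textit{sees} pursuer $j$ when both are in flight and $e^{-\iota\gamma_i}(p_j-p_i)\in S_i$. These pairs $(i,j)$ are the edges of the switching graph $\mathcal G(t)$. In its body frame, each pursuer measures the position of the target and the poses and speeds of the pursuers it sees. It does not learn their identities.

\textit{Guidance laws:} An \textit{anonymous law} is a deterministic causal rule used by all pursuers. It computes $a_i$ from the pursuer's measurement history, the time since its own launch, its class, its speed, and a given number $w_i\geqslant0$ called its \textit{patience}. We also consider two stronger settings. With a \textit{common clock}, the rule may use $t$. With \textit{serial numbers}, it may use the pursuer's own number in $\{1,\dots,N\}$, and the numbers within a team are distinct.

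Pursuer $i$ cannot arrive before
\[
\tau_i=t_i+R_i/V_i .
\]
A pursuer that sees nobody must eventually go to the target, because it may be alone. It therefore cannot wait for a teammate launched arbitrarily late, and some restriction on the launch data is unavoidable.
\begin{definition}[Linked team]
\label{def:linked}
The \textit{window} of pursuer $i$ is $[\tau_i,\tau_i+w_i]$. A team is \textit{linked} if the union of its windows is an interval. We write $\bar\tau=\max_i(\tau_i+w_i)$.
\end{definition}
With a common patience $W$, this says that consecutive values of $\tau_i$ differ by at most $W$. Their total spread is unrestricted.
\begin{definition}[Success]
A law \textit{succeeds} if, for every linked team and every closed-loop trajectory, all impact times are finite and equal. It has \textit{delay} $C$ if this common time is always at most $\bar\tau+C$.
\end{definition}
With a common patience $W$, a law of delay $C$ is within $W+C$ of the best centralised plan.

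\section{Cooperative guidance law}
\label{sec:law}
The law makes no attempt to preserve edges. It brings the pursuers to a circle around the target, where two of them flying in opposite senses must meet head-on.

Let $\bar\rho$ be the largest turning radius in the list, and put
\[
h=30\bar\rho/V_{\min}.
\]
The \textit{ring} is the circle $|p|=2\bar\rho$. A pose is \textit{near} if $0<|p|\leqslant3\bar\rho$. Each pursuer plans in a private frame centred at the target, with real axis through its launch point. It knows its own pose in this frame by integrating \eqref{eq:kin}. We denote by $\beta_i$ the orientation of this frame, which no pursuer knows.

\subsection{Attributes of the trajectories}
We first need paths of prescribed length. Their existence is studied in detail in \cite{chen}. The following simple version also avoids the target and finitely many radii.
\begin{Lemma}
\label{lem:transfer}
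Consider two poses with positions $p,p'\neq0$, a finite set $\Lambda\subset\mathbb R$, and $\ell\geqslant|p-p'|+24\rho$. The poses are joined by a flyable path of length $\ell$ that avoids the target and consists of segments and of arcs whose radius is not in $\Lambda$.
\end{Lemma}
\begin{proof}
Choose $\varrho\in[\rho,1.04\rho]\setminus\Lambda$ so that the left-turn circles of radius $\varrho$ at the two poses miss the target. Each pose excludes at most one value. Let $c,c'$ be their centres, and let $\chi\in[0,2\pi)$ be the required change of heading. Put $d=\ell-\varrho(\chi+4\pi)$. Since $|c-c'|\leqslant|p-p'|+2\varrho$ and $(6\pi+4)\varrho<24\rho$, we have $d>|c-c'|+2\varrho$.

Take $q$ on the ellipse $|q-c|+|q-c'|=d$. Turn left until the heading is that of $q-c$, and fly straight for a length $|q-c|$. This moves the turning centre to $q$. Move it to $c'$ in the same way, and turn left to the final pose. The three turns, each less than $2\pi$, add up to $\chi$, $\chi+2\pi$ or $\chi+4\pi$. Add full turns on the first circle to make the total $\chi+4\pi$. The length is then $\ell$.

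The middle circle meets the target only if $|q|=\varrho$. As $d>2\varrho$, this excludes finitely many $q$. Each segment is tangent to a fixed circle, which has at most two tangents through the target. The direction of either segment determines $q$, because the foci lie inside the ellipse. So all but finitely many $q$ give the required path.
\end{proof}

We call such a path a \textit{transfer}. Since $V_ih\geqslant30\bar\rho$, a pursuer can transfer between near poses in any time of at least $h$. From launch, it can reach any near pose at any time from $\tau_i+h$ onwards. From a near pose it can also reach the target in time exactly $h$: it transfers to a pose at distance $\bar\rho$ facing the target, and then flies straight.

Next we introduce paths that an observer can recognise.
\begin{definition}[Track]
A \textit{track} of a class is a flyable path $\sigma$, defined on a compact interval containing $0$, that avoids the target and consists of finitely many circular arcs. Each arc is shorter than a full turn and is not centred at the target. Pursuer $i$ flies $\sigma$ with \textit{epoch} $t_0$ while $p_i(t)=e^{\iota\beta_i}\sigma(V_i(t-t_0))$.
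\end{definition}
\begin{Lemma}
\label{lem:approx}
A flyable path on such an interval can be approximated, uniformly in position and heading, by tracks whose radii are pairwise distinct and avoid a given finite set.
\end{Lemma}
\begin{proof}
Approximate the curvature in $L^1$ by a step function with steps shorter than $2\pi\rho$. Its values can be taken to have distinct moduli in $(0,1/\rho)$ that avoid any finite set. Integration gives uniform approximation of heading and position. A generic small translation then moves all the circles and their centres off the target.
\end{proof}

The law uses a finite library of tracks, known to all pursuers. All arcs in the library have different radii, none equal to $2\bar\rho$. Transfers take $\Lambda$ to be the set of these radii. When it is not on a track, a pursuer is on a transfer, a straight line or the ring.
\begin{Lemma}
\label{lem:read}
Suppose that $i$ sees $j$ at an instant interior both to the flight of $i$ and to a period in which $j$ flies a library track. Then $i$ can identify this track and its epoch, and no identification made in this way is false.
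\end{Lemma}
\begin{proof}
Since $S_i$ is open, $i$ sees $j$ on a single arc during some time interval, arbitrarily close to that instant. The radius identifies the arc. Consider the signed angle at the centre of the arc between the target and $j$. It is unchanged by rotations about the target and is injective along the arc. It therefore gives the parameter $u$ of $j$ at time $t$, and the epoch is $t-u/V_j$.

Conversely, suppose that the measured poses contain a motion along an arc with radius in $\Lambda$ during an interval. There are finitely many pursuers and their motions are continuous, so one of them performs this motion on a subinterval. Only the corresponding track uses that radius.
\end{proof}
In this situation we say that $i$ \textit{reads} the track. It records the epoch on its own clock.
\begin{Lemma}
\label{lem:lap}
There is $\varepsilon\in(0,1)$ with the following property. Call a path an anticlockwise or clockwise \textit{lap} if it stays within $\varepsilon\bar\rho$ in position and $\varepsilon$ in heading of $u\mapsto2\bar\rho e^{\pm\iota u/(2\bar\rho)}$, respectively. If two pursuers fly laps of opposite senses, each in its own frame, throughout a time interval of length $h$, then each sees the other at an interior instant.
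\end{Lemma}
\begin{proof}
By Assumption~\ref{as:forward}, there is a small $\psi>0$ such that the points $4\bar\rho\sin(\psi/2)e^{\pm\iota\psi/2}$ lie in every field of view. For exact motion on the ring, the relative polar angle changes by $(V_i+V_j)h/(2\bar\rho)\geqslant30>2\pi$. So at some interior instant the pursuers are approaching with angular separation $\psi$. Each is then at one of those two points in the other's body frame. The fields of view are open and finite in number, so this sighting persists for all small $\varepsilon$.
\end{proof}

\subsection{Guidance law}
Suppose that each pursuer holds a \textit{code word} of $B$ bits and can start Stage~1 below at time $\tau_i+D$, where $B$ and $D$ are design constants. Sec.~\ref{sec:noclock} explains how the words are obtained. Put
\[
y_i=\tau_i+D+6Bh .
\]
For each class, the library contains one anticlockwise \textit{waiting lap} and, for each $q\leqslant B$, two \textit{code laps} of opposite senses. They are defined on $[0,5hV_{\max}]$ and are supplied by Lemma~\ref{lem:approx}. Pursuer $i$ acts as follows.

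\textit{Stage 1.} For $q=1,\dots,B$, it flies a $q$-th code lap for a time $5h$, starting at the epoch $\tau_i+D+6(q-1)h$. The sense is anticlockwise exactly when its $q$-th bit is $1$. Reading a code lap flown by $j$ reveals $y_j$.

\textit{Stage 2.} During $[y_i,y_i+3h]$ it flies the ring clockwise. If it reads a waiting lap, it lets $y_i^*$ be the earliest epoch so read. Otherwise, $y_i^*$ is the least of $y_i$ and the values $y_j$ read in Stage~1. Its \textit{ticks} are the times in $y_i^*+2h\mathbb Z$.

\textit{Stage 3.} At each of its ticks $b\geqslant y_i+4h$, it does one of two things during $[b,b+h]$.
\begin{itemize}
\item If $b\leqslant y_i+w_i+4h$, it \textit{waits}: it flies the waiting lap with epoch $b$.
\item Otherwise it \textit{watches}: it flies the ring clockwise. If it reads no waiting lap in $(b,b+h)$, it goes to the target and arrives at time $b+2h$.
\end{itemize}

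The gaps between consecutive laps last at least $h$ and are filled by transfers. Every trajectory therefore satisfies \eqref{eq:kin} with a piecewise constant input and meets the target only on the final approach. Decisions are taken at discrete times from past measurements, so the closed-loop motion is unique. Only time differences are used.

\section{Consensus with a common clock}
\label{sec:clock}
Once the ticks agree, Stage~3 performs max-consensus on the ends of the windows.
\begin{Lemma}
\label{lem:stage3}
If all pursuers of a linked team execute Stage~3 with the same ticks, and $y_i-\tau_i$ is the same for all $i$, then they intercept simultaneously by time $\max_i(y_i+w_i)+8h$.
\end{Lemma}
\begin{proof}
Pursuer $i$ waits at exactly the ticks in $[y_i+4h,y_i+w_i+4h]$. These intervals are a common translate of the windows, so their union $J$ is an interval. Let $b^*$ be the first tick greater than $\max J$.

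If a pursuer watches at a tick $b<b^*$, then $b\in J$, so another pursuer waits at $b$. By Lemmas~\ref{lem:read} and~\ref{lem:lap}, the watcher reads a waiting lap and stays. At $b^*$, everybody watches and nobody waits. All pursuers therefore arrive at $b^*+2h\leqslant\max J+4h$.
\end{proof}
\begin{theorem}
\label{th:clock}
With a common clock, there is a law that succeeds with delay $5h$, for any forward-looking fields of view.
\end{theorem}
\begin{proof}
Omit Stages~1 and~2, use the ticks $2h\mathbb Z$, and set $y_i=\tau_i-3h$. The first tick used by $i$ is at least $\tau_i+h$, so a transfer from launch reaches the required pose in time. Now apply Lemma~\ref{lem:stage3}.
\end{proof}
Pursuers that start together have a common clock, and they can choose their own patience.
\begin{corollary}
\label{cor:initial}
Let all pursuers be launched at $t=0$.
\begin{itemize}
\item[(a)] There is a law that gives simultaneous interception by time $\max_iR_i/V_i+5h$ whenever a pursuer with the largest $R_i/V_i$ is globally reachable in $\mathcal G(0)$.
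\item[(b)] If all fields of view lie within range $\bar r$, there is a law that gives simultaneous interception by time $(\max_iR_i+\bar r)/V_{\min}+5h$ whenever $\mathcal G(0)$ is weakly connected.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), let the window of $i$ end at the largest $\tau_j$ among $i$ and the pursuers it sees at launch. The windows along a directed path from $i$ to the stated pursuer cover $[\tau_i,\max_j\tau_j]$. For (b), let the window of $i$ end at $(R_i+\bar r)/V_{\min}$. Adjacent pursuers have $|R_i-R_j|\leqslant\bar r$, so their windows intersect. In both cases the team is linked and Theorem~\ref{th:clock} applies.
\end{proof}

\section{Consensus without a common clock}
\label{sec:noclock}
Pursuers launched at different times must establish the ticks themselves. Number the team so that $\tau_1$ is smallest. We call the code words \textit{separating} if the word of pursuer $1$ differs from that of every $j$ with $0<\tau_j-\tau_1<4h$.
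\begin{Lemma}
\label{lem:ticks}
A linked team with separating code words intercepts simultaneously by time $\bar\tau+D+(6B+8)h$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:stage3}, it suffices to show that every pursuer $i$ adopts the ticks $y_1+2h\mathbb Z$. We use induction in increasing order of $y_i$.

Suppose that $i$ reads a waiting lap in Stage~2. It is flown by some $j$ with $y_j+4h\leqslant y_i+3h$. By induction its epoch lies in $y_1+2h\mathbb Z$, as required.

This case always occurs if $y_i\geqslant y_1+4h$. Indeed, take $b\in y_1+2h\mathbb Z$ with $y_i\leqslant b<y_i+2h$. Then $y_1\leqslant b-4h<y_i$. Since the team is linked, $b-4h\in[y_j,y_j+w_j]$ for some $j$, and $y_j<y_i$. By induction, $j$ waits during $[b,b+h]\subset[y_i,y_i+3h]$. Pursuer $i$ reads this lap by Lemmas~\ref{lem:read} and~\ref{lem:lap}.

It remains to consider $y_i<y_1+4h$ when no waiting lap is read. If $y_i=y_1$, then $y_i^*=y_1$. Otherwise the words of $1$ and $i$ differ in some bit. The corresponding code laps have opposite senses and overlap for a time $5h-(y_i-y_1)>h$. So $i$ reads $y_1$, and again $y_i^*=y_1$.
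\end{proof}

\subsection{Pursuers with serial numbers}
\begin{theorem}
\label{th:serial}
With serial numbers in $\{1,\dots,N\}$, $N\geqslant2$, there is a law that succeeds with delay $(6\lceil\log_2N\rceil+9)h$, for any forward-looking fields of view.
\end{theorem}
\begin{proof}
Encode the serial number in $B=\lceil\log_2N\rceil$ bits, take $D=h$, and apply Lemma~\ref{lem:ticks}.
\end{proof}

\subsection{Anonymous pursuers}
Anonymous pursuers have to derive their words from what they see. The following condition decides whether they can.
\begin{definition}[Trailing condition]
A class $(\rho,S)$ satisfies the \textit{trailing condition} if
\begin{equation}
\label{eq:trail}
K_\rho(\ell)\cap\big(S\cup(-S)\big)\neq\emptyset\quad\text{for every }\ell>0 .
\end{equation}
\end{definition}
In words, for each $\ell$ there is a flyable path on which, of two pursuers an arc length $\ell$ apart, at least one sees the other. The path may depend on $\ell$, and so may the direction of the sighting.

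Fix a class, and let $\sigma$ be a flyable path whose domain contains $[0,\ell]$ in its interior. Place one pursuer in the pose of $\sigma$ at $0$, and another in the pose of the rotated path $e^{\iota\beta}\sigma$ at $\ell$. We call $\sigma$ \textit{forward at} $(\ell,\beta)$ if the first sees the second, and \textit{backward at} $(\ell,\beta)$ if the second sees the first.

By Lemma~\ref{lem:transfer} and a translation, $z\in K_\rho(\ell)$ whenever $\ell\geqslant|z|+24\rho$. So there is $\ell_0>0$ such that $K_\rho(\ell)$ meets $S$ for all $\ell\geqslant\ell_0$ and all classes. Put
\[
s_0=\max(4h,\ell_0/V_{\min}),\quad X=[0,2V_{\max}s_0]\times(\mathbb R/2\pi\mathbb Z).
\]
\begin{Lemma}
\label{lem:lists}
For a class satisfying \eqref{eq:trail}, there are $\eta\in(0,\pi)$ and two finite lists of tracks such that the following hold at every $(\ell,\beta)\in X\setminus\{(0,0)\}$.
\begin{itemize}
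\item[(a)] If $\ell\geqslant\ell_0$, or if $\ell<\eta\bar\rho$ and $|\beta|<\eta$, then some track of the first list is forward.
\item[(b)] If no track of the first list is forward, then some track of the second list is backward.
\end{itemize}
All their radii can be taken distinct and outside any given finite set.
\end{Lemma}
\begin{proof}
We first treat a neighbourhood of $(0,0)$. Put in the first list two short arcs $\sigma_\pm$, with unused radii greater than $2\bar\rho$, such that $\sigma_\pm(0)=2\bar\rho$ and $\sigma_\pm'(0)=\pm\iota$. In the body frame of $\sigma_\pm$ at $0$, the point $e^{\iota\beta}\sigma_\pm(\ell)$ has coordinate
\[
\ell\pm2\bar\rho\beta+O(\ell^2+\beta^2).
\]
For one choice of sign, the leading term is the positive number $\ell+2\bar\rho|\beta|$. By Assumption~\ref{as:forward}, one of the two arcs is therefore forward at each nonzero point of $U=\{0\leqslant\ell<\eta\bar\rho,\ |\beta|<\eta\}$, if $\eta$ is small.

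Now let $(\ell,\beta)\in X\setminus U$. If $\beta\neq0$, choose $z_0\in S$ and put
\[
\sigma(u)=u+\frac{z_0-e^{\iota\beta}\ell}{e^{\iota\beta}-1}.
\]
Then $e^{\iota\beta}\sigma(\ell)-\sigma(0)=z_0$, so this straight path is forward. If $\beta=0$, then $\ell>0$. When $K_\rho(\ell)$ meets $S$, a path ending in $S$, extended slightly at both ends, is forward. Otherwise $\ell<\ell_0$, and $-K_\rho(\ell)$ meets $S$ by \eqref{eq:trail}. By Sec.~\ref{sec:prelim}, this gives a backward path.

Since $S$ is open, each chosen path keeps its property on a compact neighbourhood of its point in $X$. For backward paths, take this neighbourhood inside $\{\ell<\ell_0\}$. Finitely many neighbourhoods cover the compact set $X\setminus U$. On each one, the sighted points form a compact subset of $S$. Hence Lemma~\ref{lem:approx} lets us replace each path by a track with unused radii and the same property on that neighbourhood. Put the forward tracks in the first list and the backward tracks in the second.
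\end{proof}
\begin{theorem}
\label{th:anon}
If every class satisfies the trailing condition, then there is an anonymous law that succeeds with a delay depending only on the list of classes, $V_{\min}$ and $V_{\max}$.
\end{theorem}
\begin{proof}
Add the lists of Lemma~\ref{lem:lists} for all classes to the library, and let $\eta$ be the least of their constants. We describe a preliminary stage that produces separating words.

\textit{Schedule.} Number the tracks in the two lists of each class consecutively, beginning with the first list. Let $M$ be the largest number used. By Lemma~\ref{lem:transfer} there is a constant $H$ such that every pursuer $i$ can fly its $q$-th track in full with epoch $\tau_i+qH$, for all $q$, and then reach any near pose at time $\tau_i+D$, where $D=(M+1)H$. Reading one of these tracks flown by $j$ reveals $\tau_j$.

Let $i,j$ fly the same track, with $0<\tau_j-\tau_i<2s_0$. At the epoch of $j$, they are in the configuration described by
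\begin{equation}
\label{eq:pair}
(\ell,\beta)=\big(V_i(\tau_j-\tau_i),\ \beta_i-\beta_j\big)\in X\setminus\{(0,0)\},
\end{equation}
provided that $\ell$ lies in the domain of the track. So $j$ reads $i$ if the track is forward at this point, and $i$ reads $j$ if it is backward. In either case the reader is itself still on that track.

\textit{Ranks.} In this stage, a pursuer ignores the tracks of other classes. Everybody flies the first list. Pursuer $i$ is a \textit{candidate} if, on finishing it, $i$ has read no value $\tau_j<\tau_i$. A pursuer that is not a candidate takes rank $0$ and transfers directly to Stage~1, arriving at $\tau_i+D$. A candidate also flies the second list. It then counts the distinct values $\tau_j\in(\tau_i,\tau_i+s_0)$ that it has read from tracks of the second list. Its rank is this count plus one. The code word encodes the class and the rank.

\textit{The ranks are bounded.} Only candidates are counted. By Lemma~\ref{lem:lists}(a), two counted candidates cannot satisfy both $0<|\tau_j-\tau_k|<\eta\bar\rho/V_{\max}$ and $|\beta_j-\beta_k|<\eta$, since the later one would have read the earlier. Dividing the ranges of $\tau$ and $\beta$ into half-open cells bounds every count by
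\[
Q=\lceil V_{\max}s_0/(\eta\bar\rho)\rceil\,\lceil2\pi/\eta\rceil .
\]
With $m$ classes, $B=\lceil\log_2(m(Q+2))\rceil$ bits suffice for every $n$.

\textit{The words are separating.} Pursuer $1$ is a candidate, so its rank is positive. Let $k$ be any candidate of its class with $0<\tau_k-\tau_1<2s_0$. Since $k$ did not read $1$, no track of the first list is forward at the point \eqref{eq:pair} of this pair. Lemma~\ref{lem:lists}(a) gives $V_1(\tau_k-\tau_1)<\ell_0$, so $\tau_k-\tau_1<s_0$. By Lemma~\ref{lem:lists}(b), pursuer $1$ reads $k$ on the second list. Thus pursuer $1$ counts $\tau_k$.

Now let $0<\tau_j-\tau_1<4h$. If $j$ belongs to another class or is not a candidate, its word differs from that of $1$. Otherwise, as $4h\leqslant s_0$, the previous paragraph applies to $j$ and to every candidate counted by $j$. So pursuer $1$ counts every value that $j$ counts, and also $\tau_j$, which $j$ does not count. Their ranks differ.

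Lemma~\ref{lem:ticks} now gives success with delay $D+(6B+8)h$.
\end{proof}

\subsection{Necessity of the trailing condition}
The obstruction already appears for two pursuers launched in succession from the same pose.
\begin{theorem}
\label{th:lower}
Suppose that there is no common clock and that a class $(\rho,S)$ violates \eqref{eq:trail} at some $\ell>0$. Let $\delta\geqslant0$ be the distance between $K_\rho(\ell)$ and $S\cup(-S)$.
\begin{itemize}
\item[(a)] No anonymous law succeeds.
\item[(b)] If $\delta>0$, any law with serial numbers in $\{1,\dots,N\}$, $N\geqslant2$, that succeeds with delay $C$ has
\[
C\geqslant(\delta\log_9N-8\ell)/(4V_{\min}).
\]
\item[(c)] If $\delta>0$, there is a linked pair, launched from time $0$ onwards, with the following property. Under any law that is anonymous except for independent private randomness, and for every $T>0$, the pair fails to intercept simultaneously by time $T$ with probability at least $\frac12\,9^{-4V_{\min}T/\delta}$.
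\end{itemize}
These statements hold even if the pursuers share a compass, know that $n=2$, and can exchange arbitrary messages whenever either sees the other.
\end{theorem}
\begin{proof}
Put $V=V_{\min}$ and $s=\ell/V$. Launch two pursuers of this class, with speed $V$ and patience $s$, at times $0$ and $s$ from one pose at distance $R$. The pair is linked, and $\bar\tau=R/V+2s$.

The \textit{blind path} of a pursuer is the motion it performs if no sighting ever occurs, as a function of the time since its launch. Let $\sigma_1,\sigma_2$ be the blind paths of the first and second pursuer, and let $T_1,T_2\in(0,\infty]$ be their flight times. For the estimates below, extend each path straight beyond its impact.

(a) Here $\sigma_1=\sigma_2$. While both pursuers follow this path, the first lies in $K_\rho(\ell)$ in the body frame of the second. The second lies in $-K_\rho(\ell)$ in the body frame of the first. Neither set meets $S$, so the two blind paths form a closed-loop trajectory. Its impact times are infinite or differ by $s$.

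(b) Fix $T>0$ and a grid of half-open squares of side $\delta/4$. The \textit{signature} of a blind path lists the squares it occupies at the multiples of $\delta/(4V)$ in $[0,T]$. The first square is fixed and each square has at most nine successors. So there are at most $F=9^{4VT/\delta}$ signatures. Two paths with the same signature satisfy
\begin{equation}
\label{eq:close}
|\sigma_1(t)-\sigma_2(t)|\leqslant\sqrt2\,\delta/4+\delta/2<\delta,\qquad 0\leqslant t\leqslant T .
\end{equation}

We claim that if the signatures agree and $T_1\leqslant T_2$, there is no simultaneous interception by time $T$. For $s\leqslant t\leqslant T$, the point $\sigma_2(t)$ lies in $K_\rho(\ell)$ in the body frame of $\sigma_2$ at $t-s$. By \eqref{eq:close}, $\sigma_1(t)$ is outside $S$ in that frame. Likewise, $\sigma_1(t-s)$ lies in $-K_\rho(\ell)$ in the body frame of $\sigma_1$ at $t$, so $\sigma_2(t-s)$ is outside $S$ there. Hence the blind paths form a closed-loop trajectory up to time $T$. Either $T_1>T$, or the first pursuer arrives at $T_1<s+T_2$. This proves the claim.

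Take $T=\bar\tau+C$. If $N>F$, two serial numbers have the same signature. Assign them so that $T_1\leqslant T_2$, and the claim contradicts success. So $N\leqslant F$, that is, $R/V+2s+C\geqslant\delta\log_9N/(4V)$. Let $R$ tend to $0$.

(c) The two blind paths are now independent and identically distributed. By the Cauchy--Schwarz inequality, their signatures agree with probability at least $1/F$. By symmetry, they agree and $T_1\leqslant T_2$ with probability at least $1/(2F)$. Apply the claim.
\end{proof}
\begin{Remark}
For a memoryless time-invariant feedback subject to \eqref{eq:kin}, part (a) also applies to pursuers launched together. Take $R>\ell$ and start them at the poses that the blind path occupies at times $0$ and $s$. Their values of $\tau$ differ by at most $s$, so the pair is linked, and they never see each other. When \eqref{eq:trail} fails, the law in Theorem~\ref{th:clock} therefore cannot be replaced by such a feedback.
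\end{Remark}

\subsection{The threshold for a camera}
We now evaluate the trailing condition for a sector.
\begin{Lemma}
\label{lem:sector}
The class $(\rho,\Sigma(r,\alpha))$ satisfies \eqref{eq:trail} if and only if $r>r^*(\rho,\alpha)$. If $r<r^*(\rho,\alpha)$, it violates \eqref{eq:trail} at some $\ell$ for which $\delta>0$.
\end{Lemma}
\begin{proof}
Scale so that $\rho=1$. A right arc of length $u$ followed by a left arc of length $\ell-u$ ends at
\begin{subequations}
\begin{align}
z(u)&=-\iota+2\iota e^{-\iota u}-\iota e^{\iota(\ell-2u)}\label{eq:cc1}\\
&=2e^{\iota d}\left[\sin\tfrac\ell2-\iota\left(\cos d-\cos\tfrac\ell2\right)\right],\label{eq:cc2}
\end{align}
\end{subequations}
where $d=\ell/2-u$. By \eqref{eq:cc1}, $|z(u)+\iota|\leqslant3$.

For $0<\alpha<\pi/2$, the definition \eqref{eq:threshold} gives $r^{*2}+2r^*\sin\alpha=8$. So $z^*=r^*e^{\iota\alpha}$ is the point where the ray of argument $\alpha$ leaves the disc $|z+\iota|\leqslant3$. Write
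\begin{equation}
\label{eq:phi}
z^*=3\sin\varphi+\iota(3\cos\varphi-1),\qquad 0<\varphi<\pi/2 .
\end{equation}
Then $z^*$ is the value of \eqref{eq:cc1} for $\ell=\pi+\varphi$ and $u=\varphi$. Also,
\begin{equation}
\label{eq:rstar}
r^{*2}=4+12\sin^2\tfrac\varphi2\leqslant4+3\varphi^2<(2+\varphi)^2 .
\end{equation}

\textit{Sufficiency.} Let $r>r^*(1,\alpha)$. By continuity, some $\alpha'\in(0,\bar\alpha)$ has $r'=r^*(1,\alpha')<r$. For each $\ell>0$ we find $z\in K_1(\ell)$ with $0<|z|\leqslant r'$ and $0<\arg z\leqslant\alpha'$.
\begin{itemize}
\item[-] If $\ell\leqslant2\alpha'$, take $z(0)=2\sin(\ell/2)e^{\iota\ell/2}$, and note that $r'\geqslant2$.
\item[-] If $2\alpha'<\ell<2\pi$, the bracket in \eqref{eq:cc2} has positive real part. So $z(u)\neq0$, and its argument passes continuously from $\ell/2$ to $-\ell/2$ as $u$ runs from $0$ to $\ell$. It equals $\alpha'$ for some $u$, and then $|z(u)+\iota|\leqslant3$ gives $|z(u)|\leqslant r'$.
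\item[-] If $\ell\geqslant2\pi$, take the two-arc path to $r'e^{\iota\alpha'}$ described after \eqref{eq:phi}. It is shorter than $2\pi$, and its second arc is a semicircle. Insert segments of equal length before and after the semicircle. Their displacements cancel, so the length can be raised to $\ell$ without moving the endpoint.
\end{itemize}

\textit{Necessity.} For $\ell<2\pi$, projecting a flyable path on its tangent at the midpoint gives
\begin{equation}
\label{eq:chord}
|z|\geqslant\int_{-\ell/2}^{\ell/2}\cos u\,du=2\sin\tfrac\ell2\quad\text{for all }z\in K_1(\ell).
\end{equation}
For $\alpha\geqslant\pi/2$ we have $r^*=2$, and both claims follow by taking $\ell=\pi$.

For $\alpha<\pi/2$, take $\ell=\pi+\varphi$ and put
\[
\Omega=\{z:\ |z|<r^*,\ |\Imag z|\leqslant3\cos\varphi-1\}.
\]
Since $3\cos\varphi-1=r^*\sin\alpha$, this set contains $\pm\Sigma(r,\alpha)$ for $r\leqslant r^*$, and their closures for $r<r^*$. It is therefore enough to show that $\Omega$ misses the compact set $K_1(\ell)$. The set $\Omega$ is convex and contains $0$, which is not in $K_1(\ell)$ by \eqref{eq:chord}. So it suffices to show that $\Omega$ contains no boundary point of $K_1(\ell)$. By the theorem of Cockayne and Hall and reflection symmetry, there are two families to check.

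\textit{Two arcs.} If $\varphi\leqslant u\leqslant\pi$, then $|d|\leqslant(\pi-\varphi)/2$, so $\cos d\geqslant\sin(\varphi/2)$. By \eqref{eq:cc2} and \eqref{eq:rstar},
\[
|z(u)|^2=4\cos^2\tfrac\varphi2+4\left(\cos d+\sin\tfrac\varphi2\right)^2\geqslant r^{*2}.
\]
For the other values of $u$ we use
\[
\Imag z(u)=2\cos u-1+\cos(\varphi-2u).
\]
If $0\leqslant u<\varphi$, this exceeds $3\cos\varphi-1$. If $\pi<u\leqslant\ell$, it is at most $-2\cos\varphi$, which is less than $-(3\cos\varphi-1)$.

\textit{An arc and a segment.} A left arc of length $u$ followed by a segment ends at $\zeta(u)=\iota+(\ell-u-\iota)e^{\iota u}$. We have $|\zeta|^2=(\ell-u)^2+2\Imag\zeta$, and
\[
(\Imag\zeta)'=(\ell-u)\cos u,\qquad(|\zeta|^2)'=-2(\ell-u)(1-\cos u).
\]
For $u\leqslant\pi/2$, this gives
\[
|\zeta(u)|\geqslant|\zeta(\pi/2)|\geqslant1+\pi/2+\varphi>r^*
\]
by \eqref{eq:rstar}. For $\pi/2\leqslant u\leqslant\ell$, we use $\ell<3\pi/2$ to get
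\[
\Imag\zeta(u)\geqslant\Imag\zeta(\ell)=1+\cos\varphi>3\cos\varphi-1 .
\]
Neither family meets $\Omega$, which completes the proof.
\end{proof}
\begin{theorem}
\label{th:camera}
Let the classes be $(\rho_k,\Sigma(r_k,\alpha_k))$, $k=1,\dots,m$, and suppose that there is no common clock.
\begin{itemize}
\item[(a)] A successful anonymous law exists if and only if $r_k>r^*(\rho_k,\alpha_k)$ for every $k$. It can then be chosen with a finite delay that does not depend on the team.
\item[(b)] If $r_k<r^*(\rho_k,\alpha_k)$ for some $k$, the optimal delay with serial numbers in $\{1,\dots,N\}$ is $\Theta(\log N)$ as $N\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:sector} with Theorems~\ref{th:anon} and~\ref{th:lower}(a) for the first statement, and with Theorems~\ref{th:serial} and~\ref{th:lower}(b) for the second.
\end{proof}
An omnidirectional sensor $\{|z|<r\}$ contains $\Sigma(r,\pi/2)$, and \eqref{eq:chord} applies to it as well. Its threshold is therefore also $2\rho$. The ability to see backwards does not reduce the range required.

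\section{Numerical examples}
\label{sec:examples}
The values below are evaluated directly from the formulas. No simulation is used.

\subsection*{Case 1: Threshold ranges}
The table gives the threshold and the length $\ell$ used in the necessity part of Lemma~\ref{lem:sector}.
\begin{center}
\begin{tabular}{c|ccccc}
$\alpha$ & $\to0^\circ$ & $30^\circ$ & $45^\circ$ & $60^\circ$ & $\geqslant90^\circ$\\ \hline
$r^*/\rho$ & 2.828 & 2.372 & 2.208 & 2.092 & 2\\
$\ell/\rho$ & 4.373 & 3.896 & 3.689 & 3.498 & 3.142
\end{tabular}
\end{center}
Consider pursuers with speed $92$\,m/s, lateral acceleration at most $100$\,m/s$^2$ and $\alpha=30^\circ$. Then $\rho=84.64$\,m and $r^*\approx200.8$\,m. With a range of $201$\,m, one anonymous law serves linked teams of every size. With a range of $200$\,m, two identical pursuers launched from the same pose at an interval $\ell/V\approx3.58$\,s never see each other under any anonymous law.

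\subsection*{Case 2: A staggered team}
Let three pursuers have $y_1=0$, $y_2=3h$, $y_3=7.5h$ and patience $5h$. Pursuer $1$ adopts the even multiples of $h$ as ticks and waits at $4h$, $6h$ and $8h$. Pursuer $2$ reads the waiting lap at $4h$, and waits at $8h$, $10h$ and $12h$. Pursuer $3$ reads a waiting lap at $8h$, and waits at $12h$, $14h$ and $16h$. Nobody waits at $18h$, so all three intercept at $20h$.

\section{Conclusion}
\label{sec:conclusion}
We have determined which exact, forward-looking sensors allow all linked teams of constant-speed, bounded-curvature pursuers to intercept a stationary target simultaneously. With a common clock or with serial numbers, all such sensors do. For anonymous deterministic pursuers without a common clock, the trailing condition is necessary and sufficient, and for a camera it reduces to \eqref{eq:threshold}. The number of pursuers does not enter the condition, and no assumption on the switching graph during the flight is needed.

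The law reads information from the exact curvature of observed paths and uses head-on passes near the ring. The delay in Theorem~\ref{th:anon} comes from a compactness argument and has not been estimated explicitly. Measurement noise, occlusion, collision avoidance, the loss of pursuers and the growth of the delay as $r$ decreases to $r^*$ remain to be studied.

\end{document}
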